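# Learning Is Hardest at Intermediate Holding Costs in One-Warehouse Multi-Store Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-warehouse multi-store (OWMS) system, a fixed stock is released to stores over $T$ periods while demand is learned from censored sales. Logarithmic regret is known to be attainable when all costs are fixed. The curvature behind that guarantee comes entirely from the holding cost, which is usually small. We determine the minimax regret against the optimal dynamic policy jointly in $T$ and the holding-cost scale $\varepsilon$. Up to constant factors and an additive constant, it is $\varepsilon^{-2}\log(e\varepsilon^4T)$ for $\varepsilon\ge T^{-1/4}$ and $\varepsilon T^{3/4}\log^{1/4}(e/(\varepsilon^4T))$ for $\varepsilon\le T^{-1/4}$. As storage becomes cheaper, regret therefore rises from $\log T$ to $\sqrt T$ and then falls to a constant. The upper bound uses only sales data, and the lower bound holds even when demand is fully observed.

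## 1. Introduction

A retailer that buys a seasonal product once must decide in every period how much of it to move from the warehouse to each store (Jackson 1988). Bekci et al. (2023) study this problem with unknown demand and censored sales, and obtain regret of square-root order. Lyu (2026) improves the guarantee to $C\log T$ for demand densities that are bounded above and below.

The analysis of Lyu (2026) expresses each store's cost as a function of its expected sales. That function has second derivative $hf/(1-F)^3$, where $h$ is the holding cost and $1-F$ is the stockout probability. When $h$ is small, this curvature ranges from order $h$ to order $h^{-2}$. The constant $C$ absorbs both extremes. For example, the tuning certified in Appendix B.3 of that paper has a step-size scale of order $h^{-17}$.

This paper asks whether cheap storage makes a finite stock easier or harder to manage under unknown demand. With unlimited supply, regret stays $O(\log T)$ as $h\downarrow0$. With finite stock, the answer changes direction at $h\asymp T^{-1/4}$.

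One store with uniform demand on $[0,1]$ explains this scale. A stockout probability $s$ loses $s^2/2$ units of expected sales and saves about $hs$ in holding cost. When stock is scarce, the lost sales cost nothing, because the units will be sold later. When stock is abundant, they cost the full margin. The shadow price makes most of this transition within a window of resource rates of width about $h^2$, next to mean demand. Locating that window takes about $h^{-4}$ observations.

### 1.1. Contributions

1. **Minimax regret at every holding cost.** Theorem 4.1 gives matching bounds, including logarithmic factors, for any fixed number of stores and any fixed margins. For holding costs of order $T^{-\alpha}$, the rates are as follows.

| Exponent | Minimax regret |
|---|---|
| $0\le\alpha<1/4$ | $\Theta(T^{2\alpha}\log T)$ |
| $\alpha=1/4$ | $\Theta(\sqrt T)$ |
| $1/4<\alpha\le3/4$ | $\Theta(T^{3/4-\alpha}\log^{1/4}T)$ |
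| $\alpha>3/4$ | $O(1)$ |

2. **Learning along a service path.** Our policy searches a curve of stockout probabilities that does not depend on the demand law. Its error contracts at a rate independent of the holding cost, despite censoring.

3. **Lower bounds against the dynamic oracle.** The oracle's own gap to the fluid benchmark can be as large as the cost of learning. We separate the two using convexity of the oracle's value in the initial stock.

### 1.2. Related Literature

**OWMS control and learning.** Chao et al. (2025) develop adaptive Lagrangian policies for known demand. The closest work is Lyu (2026), from which we take the model, the fluid solution, and the drainage argument in Lemma 4.4. That guarantee concerns fixed costs. Our theorem shows that its constant must be at least of order $h^{-2}$, attains this order, and covers horizons below $h^{-4}$, where a different rate applies. We know of no earlier joint characterization in the horizon and the holding cost.

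**Inventory learning with replenishment.** Huh and Rusmevichientong (2009) obtain logarithmic regret under a density lower bound. Besbes and Muharremoglu (2013) prove logarithmic lower bounds for the newsvendor. The polynomial rates found here require the stock constraint.

**Allocation near kinks.** Bounded regret is possible with finitely many request types (Arlotto and Gurvich 2019, Vera and Banerjee 2021), even with unknown arrival probabilities (see Li and Zhang 2026). One of our finishing rules adapts the budget-ratio policy of the first paper, and we analyze it by the compensated coupling of the second. Our rounding step follows the idea of avoiding decisions close to a kink, due to Bumpensanti and Wang (2020) and Besbes et al. (2022). The polynomial lower bounds of Besbes et al. compare an informed policy with hindsight, whereas ours compare a learner with an informed policy. Wang and Wang (2022) show in pricing that the informed policy itself loses order $\log T$ against the fluid value. Our other finishing rule is a linear correction in the spirit of Jasin (2014).

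**Organization.** Section 2 formulates the problem, and Section 3 describes the policy. Section 4 states the theorem and proves the upper bound. Section 5 proves the lower bound, and Section 6 concludes. The lemmas are proved in the appendices.

**Notation.** Vector norms are $\ell_1$ norms, and $x^\pm=\max\{\pm x,0\}$. The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on the fixed primitives listed in Section 2. They never depend on $T$, $\varepsilon$, $\gamma$, or the demand law.

## 2. Problem Formulation

There are $N$ stores, all initially empty. The warehouse starts with $B_1=W=\gamma T$ and is never replenished. In period $t$, the manager raises store inventories from $I_t$ to $Y_t\ge I_t$, shipping at most $B_t$ in total. Demand $D_t$ then arrives, and
$$
S_{i,t}=D_{i,t}\wedge Y_{i,t},\qquad I_{t+1}=Y_t-S_t,\qquad B_{t+1}=B_t-\|Y_t-I_t\|.
$$
Only sales are observed. Write $C_t=B_t+\|I_t\|$ and $n_t=T-t+1$.

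Let $a_i>0$ be the margin of store $i$, that is, its lost-sales penalty less its net shipment cost. Up to a term that does not depend on the policy, the cost in Lyu (2026) is
$$
J_T^\pi=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\bigl(h_iI_{i,t+1}-a_iS_{i,t}\bigr).
$$

**Assumption 2.1.**

(i) Demand vectors are i.i.d. over time, with arbitrary dependence across stores. The marginal $F_i$ is supported on a known interval $[0,\bar d_i]$, where it has a continuous density between known bounds $\kappa_i>0$ and $K_i$.

(ii) The holding costs satisfy $\varepsilon\le h_i\le H\varepsilon$, with $0<\varepsilon\le1$.

(iii) We have $\kappa_1<1/\bar d_1<K_1$.

Part (i) is the assumption of Lyu (2026). Part (iii) says that the bounds do not determine $F_1$, and it is used only for the lower bound. The *fixed primitives* are $N$, $H$, and $(a_i,\bar d_i,\kappa_i,K_i)_{i\le N}$. Put $\kappa=\min_i\kappa_i$, $K=\max_iK_i$, and $\bar D=\sum_i\bar d_i$.

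Let $J_T^*$ be the optimal cost when the demand law $P$ is known. The minimax regret is
$$
\mathcal R_T(h)=\sup_{0\le\gamma\le\bar D}\ \inf_\pi\ \sup_P\ \bigl(J_T^\pi-J_T^*\bigr).
$$

Write $\bar F_i=1-F_i$. Expected sales, holding cost, and net cost at a threshold $y$ are
$$
m_i(y)=\int_0^y\bar F_i,\qquad q_i(y)=h_i\bigl(y-m_i(y)\bigr),\qquad \ell_i=q_i-a_im_i.
$$
Omitting the index denotes the sum over stores. The fluid value is $v(r)=\min\{\ell(y):m(y)\le r\}$.

We use the following facts from Lyu (2026, Proposition 2.3 and Lemma 4.3). We have $J_T^*\ge Tv(\gamma)$. The function $v$ is convex, and $v'=-\lambda^*$, where $\lambda^*(r)\in[0,a_{\max}]$ is the smallest multiplier. The optimizer satisfies
$$
\bar F_i(y_i^*(r))=\frac{h_i}{h_i+(a_i-\lambda^*(r))^+}.
$$
Abbreviate $y^*=y^*(\gamma)$ and $\lambda^*=\lambda^*(\gamma)$. The Lagrangian gap
$$
\Delta(y)=\ell(y)-v(\gamma)+\lambda^*\bigl(m(y)-\gamma\bigr)\tag{2.1}
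$$
is nonnegative and vanishes at $y^*$. Its $i$th partial derivative is $h_i-(h_i+a_i-\lambda^*)\bar F_i(y_i)$. Hence $\Delta=\sum_i\Delta_i$, where, for $y_i\le\bar d_i$,
$$
\begin{aligned}
\Delta_i(y_i)&\asymp(h_i+a_i-\lambda^*)(y_i-y_i^*)^2&&\text{if }a_i\ge\lambda^*,\\
\Delta_i(y_i)&=q_i(y_i)+(\lambda^*-a_i)m_i(y_i)&&\text{if }a_i<\lambda^*.
\end{aligned}\tag{2.2}
$$

Finally, group the stores into classes by their distinct margins $a_{(1)}>\dots>a_{(\nu)}$. Let $\mathcal N_j$ be the union of the first $j$ classes, and let $M_j$ be its mean demand per period.

## 3. Service-Path Learning

We call $\varepsilon^4T\ge1$ the *smooth regime* and $\varepsilon^4T<1$ the *kinked regime*. Service-Path Learning (SPL) has a learning stage of the same form in both, followed by a finishing stage specific to each.

### 3.1. Service Paths and Plans

A service path is a coordinatewise decreasing curve of stockout probabilities $s_i=h_i/(h_i+\theta_i)$. We use two.

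- On the **KKT path**, $\theta_i=(a_i-\lambda)^+$, and the price $\lambda$ falls from $a_{\max}$ to $0$.
- On the **priority path**, the classes move one at a time, in decreasing order of margin. The moving class has a common $\theta$ that runs from $0$ to $\infty$. Earlier classes have $s_i=0$, and later classes have $s_i=1$.

A *model* $G$ is a list of distribution functions on the intervals $[0,\bar d_i]$, with densities in $[\kappa,K]$ almost everywhere. Let $m^G$ be its expected-sales function. A point $s$ of the path gives the thresholds $\bar G_i^{-1}(s_i)$. Their sales under $G$ increase continuously and strictly along the path, from $0$ to a terminal value $r^G$.

The *plan* $y(G,r)$ is the threshold vector whose sales under $G$ equal $\min\{r,r^G\}$. On the KKT path, $y(F,r)=y^*(r)$.

To *round* a plan by $\delta\in[0,1]$, put $w_i=(1-y_i/\bar d_i)^2$. Replace $w_i$ by $(w_i-\delta)^+$ if $w_i\le1/2$, and by $\min\{w_i+\delta,1\}$ otherwise. Rounding lowers a threshold by at most $C\delta$ or raises it by at most $C\sqrt\delta$.

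### 3.2. The Executable Policy

The integer $Q$ and the constant $A$ are fixed in the analysis and depend only on the fixed primitives. We assume that $T$ exceeds a constant. Otherwise, shipping nothing has bounded regret. In the kinked regime, put
$$
L=\min\Bigl\{\log\frac e{\varepsilon^4T},\ 1+2\log T\Bigr\},\qquad \zeta=(L/T)^{1/4}.
$$

| | Smooth regime | Kinked regime |
|---|---|---|
| Path | KKT | Priority |
| Rounding $\delta_k$ | $0$ | $\min\{2^{-k/4},A\sqrt{L/2^k}\}$ |
| End of learning, $T_1$ | End of the last epoch completed by $T/2$ | $T-\lceil\zeta T\rceil$ |

**Shipping.** Given preferred thresholds $X_t$, implement $Y_t=I_t\vee X_t$. At the first period in which the warehouse cannot supply this, stop shipping permanently. At such a *stop*, $C_t<\bar D$.

**Learning stage ($t\le T_1$).** Start with the uniform model $G$. Epoch $k=0,1,\dots$ consists of $Q$ batches of $2^k$ periods.

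1. During a batch, let $X_t$ be $y(G,\gamma)$ rounded by $\delta_k$.
2. The batch reveals its empirical distribution function for store $i$ on $[0,X_{i,t})$.
3. After the batch, choose each $G_i$ to minimize the largest absolute deviation from these revealed functions, over the batches completed in the current epoch. Use any measurable choice of minimizer.

**Finishing stage, smooth regime.** Freeze the last model $G$, and put $\hat y=y(G,\gamma)$ and $\hat r=m^G(\hat y)$. Define nominal sales $\tilde S_t=\sum_iD_{i,t}\wedge X_{i,t}$ and the surplus $Z_t=\sum_{\tau<t}(\hat r-\tilde S_\tau)$. Use
$$
X_t=
\begin{cases}
y\Bigl(G,\bigl(\hat r+\frac K\kappa\frac{Z_t}{n_t}\bigr)^+\Bigr),&n_t>\lceil\varepsilon^{-4}\rceil+1,\\
\hat y,&\text{otherwise.}
\end{cases}
$$

**Finishing stage, kinked regime.** An open class has $X_{i,t}=\bar d_i$, and a closed class has $X_{i,t}=0$. Let $\hat M_{j,t}$ be the average demand of $\mathcal N_j$ over earlier finishing periods in which class $j$ was open, or zero if there were none. Class 1 is always open. Class $j+1$ is open exactly when class $j$ is open and
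$$
C_t\ge n_t\bigl(\hat M_{j,t}+\mu_0/2\bigr),\qquad \mu_0=1/(2K).
$$

Outside this last rule, $X_t$ depends only on past values of $D\wedge X$. In the analysis, we continue this sequence beyond a stop.

## 4. Main Result and Regret Analysis

Define
$$
\Psi(\varepsilon,T)=
\begin{cases}
\varepsilon^{-2}\log(e\varepsilon^4T),&\varepsilon^4T\ge1,\\[2pt]
\varepsilon T^{3/4}\log^{1/4}\bigl(e/(\varepsilon^4T)\bigr),&\varepsilon^4T<1.
\end{cases}
$$

**Theorem 4.1.** *Under Assumption 2.1, for every $T\ge1$ and $\varepsilon\in(0,1]$,*
$$
1+\mathcal R_T(h)\asymp1+\Psi(\varepsilon,T).
$$
*SPL attains the upper bound for every $\gamma$ and every admissible demand law. The lower bound also holds for policies that observe uncensored demand.*

In particular, the worst case over holding costs is $\Theta(\sqrt T)$.

### 4.1. High-Level Idea of Regret Analysis

Step 1 shows that a plan can be far from its target only if it reaches into a relevant range of demand that has not yet been observed. Playing the plan reveals that range, so the error contracts. Step 2 compares SPL with the fluid value in the smooth regime. In the kinked regime the fluid value is too optimistic, so Step 3 uses a benchmark that combines hindsight margins with fluid holding costs.

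### 4.2. Analytical Setup in Stockout-Probability Space

For any model $G$ and $y\le y'\le\bar d_i$, integrating $\bar G_i$ against its density gives
$$
\frac{\bar G_i(y)^2-\bar G_i(y')^2}{2K}\le m_i^G(y')-m_i^G(y)\le\frac{\bar G_i(y)^2-\bar G_i(y')^2}{2\kappa}.\tag{4.1}
$$
In particular, every mean demand is at least $\mu_0$. Both $\bar F_i(y)$ and $\bar G_i(y)$ lie between $\kappa(\bar d_i-y)$ and $K(\bar d_i-y)$, so
$$
\kappa/K\le\bar F_i/\bar G_i\le K/\kappa\quad\text{on }[0,\bar d_i).\tag{4.2}
$$
On the KKT path, $s_i\gtrsim\varepsilon$. For $\lambda'\le\lambda\le a_i$, it follows that
$$
s_i(\lambda)-s_i(\lambda')=\frac{(\lambda-\lambda')s_i(\lambda)s_i(\lambda')}{h_i}\gtrsim\varepsilon(\lambda-\lambda').\tag{4.3}
$$
Applying (4.1) and (4.3) to a store of maximal margin, any two KKT plans $y,y'$ of one model have prices satisfying
$$
|\lambda-\lambda'|\lesssim\varepsilon^{-2}\,|m^G(y)-m^G(y')|.\tag{4.4}
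$$

Let $y^\circ=y(F,\gamma)$ be the true plan on the path in use, with path point $s^\circ$. Put $\varepsilon_0=\varepsilon$ on the KKT path and $\varepsilon_0=0$ on the priority path. Define $\omega(x)=\min\{\sqrt x,x/\varepsilon_0\}$, read as $\sqrt x$ when $\varepsilon_0=0$. Then
$$
x\le\omega(x)^2+\varepsilon_0\omega(x)\le2x.
$$

**Lemma 4.2.** *Suppose that $|G_i-F_i|\le\xi\le2$ on $[0,x_i]$ for each $i$. Let $y=y(G,\gamma)$ have path point $s$, and let $\rho\ge\|(y\wedge y^\circ-x)^+\|+\omega(\xi)$. Then*
$$
\|y-y^\circ\|+\|s-s^\circ\|\lesssim\rho,\qquad
|m(y)-m^G(y)|+|m(y)-m(y^\circ)|\lesssim\rho^2+\varepsilon_0\rho.
$$

**Lemma 4.3.** *Let $y$ be a KKT plan for any model and any rate, with path point $s$. If $\|y-y^*\|+\|s-s^\circ\|\le\rho$ and $m(y)-m(y^*)\le\rho^2+\varepsilon\rho$, then $\Delta(y)\lesssim\rho^2$.*

**Lemma 4.4.** *Let $X_{i,t}\in[0,\bar d_i]$ be chosen before the demand of period $t$. Put $\mathrm{TV}=\mathbb E\sum_t\|X_{t+1}-X_t\|$ and $\tilde C=W-\sum_t\tilde S_t$. With an unlimited warehouse, the excess $e_t=(I_t-X_t)^+$ satisfies $\mathbb E\sum_t\|e_t\|\lesssim1+\mathrm{TV}$. With the actual warehouse, the shipping rule has cost $J$ satisfying*
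$$
J-Tv(\gamma)\le\sum_t\mathbb E\Delta(X_t)+\lambda^*\mathbb E\tilde C^++(a_{\max}-\lambda^*)\mathbb E\tilde C^-+C(1+\mathrm{TV}).
$$

We also use the elementary fact that a tail bound $\Pr(X>u)\le2e^{-u^2/b^2}$ for all $u\ge0$ implies $\mathbb E(X-u)^+\lesssim be^{-u^2/b^2}$.

### 4.3. Step 1: Bounding the Learning Error

Let $\xi_k$ be the largest uniform error of the uncensored empirical distribution functions, over all stores and all batches of epoch $k$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives
$$
\Pr(\xi_k>u)\le2NQ\exp(-2^{k+1}u^2).
$$

Within epoch $k$, let $x^b$ be the coordinatewise maximum of the thresholds used in its first $b$ batches. Let $y^b$ be the plan computed after batch $b$. Since $F$ is a candidate in the fit, the fitted model is within $2\xi_k$ of $F_i$ on $[0,x_i^b]$. Define
$$
d_b=\|(y^\circ-x^b)^+\|,\qquad d_b'=\|(y^\circ-x^b\vee y^b)^+\|.
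$$
Then $d_b-d_b'=\|(y^b\wedge y^\circ-x^b)^+\|$, so Lemma 4.2 yields
$$
d_b'\le\|y^b-y^\circ\|\le C_0\bigl(d_b-d_b'+\omega(\xi_k)\bigr).\tag{4.5}
$$
Put $\varrho=C_0/(1+C_0)<1$. Rounding lowers thresholds by at most $C\delta_k$, and therefore
$$
d_{b+1}\le d_b'+C\delta_k\le\varrho\,d_b+\omega(\xi_k)+C\delta_k.
$$
Fix $Q$ with $C_0\varrho^{Q-1}\le1/4$. By (4.5), the value of $d_1$ in the next epoch is at most
$$
\|y^Q-y^\circ\|+C\delta_k\le\tfrac14d_1+C\bigl(\omega(\xi_k)+\delta_k\bigr).
$$
Define
$$
\rho_k=4^{-k}+\sum_{l\le k}4^{l-k}\bigl(\omega(\xi_l)+\delta_l\bigr),\qquad \eta_k=\rho_k^2+\varepsilon_0\rho_k.
$$
Iterating the two recursions shows that every plan used or computed in epoch $k$ satisfies, before rounding,
$$
\|y-y^\circ\|+\|s-s^\circ\|\lesssim\rho_k,\qquad
|m(y)-m^G(y)|+|m(y)-m(y^\circ)|\lesssim\eta_k.\tag{4.6}
$$
For the initial plan, this is Lemma 4.2 with $x=0$.

In both regimes, $\delta_l^2\le2^{-l/2}$ and $\varepsilon_0\delta_l=0$. Cauchy–Schwarz then gives $\eta_k\lesssim2^{-k/2}+\sum_{l\le k}4^{l-k}\xi_l$. By the triangle inequality for the sub-Gaussian norm,
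$$
\Pr(\eta_k>u)\le2\exp(-c2^ku^2).\tag{4.7}
$$
None of these constants depends on $A$.

### 4.4. Step 2: Bounding Regret in the Smooth Regime

Put $\Lambda=\log(e\varepsilon^4T)$. We bound each term in Lemma 4.4.

**Learning-stage gaps.** Lemma 4.3 and (4.6) give $\Delta(X_t)\lesssim\rho_k^2\le\min\{\eta_k,\eta_k^2/\varepsilon^2\}$ in epoch $k$. Thus
$$
\sum_{t\le T_1}\mathbb E\Delta(X_t)\lesssim\sum_{2^k\le T}\min\{2^{k/2},\varepsilon^{-2}\}\lesssim\varepsilon^{-2}\Lambda.
$$

**The feedback rule.** The last epoch has $2^k\gtrsim T$. Hence there is a random variable $\eta$, determined by the first $T_1$ demands, with $\mathbb E\eta^2\lesssim1/T$ and
$$
|\hat r-m(\hat y)|+|m(\hat y)-m(y^*)|+\varepsilon\|\hat y-y^*\|+\varepsilon\|\hat s-s^\circ\|\le\eta,\tag{4.8}
$$
where $\hat s$ is the path point of $\hat y$.

Let $\sigma(r)=m(y(G,r))$. By (4.2), its slope lies in $[\kappa/K,K/\kappa]$ on $[0,r^G]$. Put $\beta_-=\sigma(\hat r)$ and $\beta_+=\sigma(r^G)-\sigma(\hat r)$. By (4.3) and (4.8), the price of $\hat y$ is within $C\eta/\varepsilon^2$ of $\lambda^*$. Comparing $\hat y$ with the two ends of the path in (4.4) gives
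$$
\lambda^*\lesssim(\beta_++\eta)/\varepsilon^2,\qquad a_{\max}-\lambda^*\lesssim(\beta_-+\eta)/\varepsilon^2.\tag{4.9}
$$

Define $\phi$ by $\phi(0)=0$, with $\phi'(x)$ the projection of $x$ onto $[-\beta_-,\beta_+]$. Let $t_*$ be the first finishing period with $n_t\le\lceil\varepsilon^{-4}\rceil+1$. Set $\psi_t=\phi'(Z_t/n_t)$ for $T_1<t<t_*$, and $\psi_t=0$ afterward. The slope bounds and the gain $K/\kappa$ imply
$$
m(X_t)-m(\hat y)=\vartheta_t\psi_t,\qquad 1\le\vartheta_t\le(K/\kappa)^2.\tag{4.10}
$$

Consider $\Phi_t=n_t\phi(Z_t/n_t)$ for $T_1<t\le t_*$. For $t<t_*$, put $\psi'_t=\phi'(Z_t/(n_t-1))$. Since $n_t\ge3$, this number lies between $\psi_t$ and $3\psi_t/2$. We have $\partial_n[n\phi(z/n)]=-\phi'(z/n)^2/2$, and $\phi'$ is 1-Lipschitz. Writing $\mathbb E_t$ for expectation given past demands, we obtain
$$
\mathbb E_t\Phi_{t+1}-\Phi_t
\le\tfrac12\psi_t'^2-\vartheta_t\psi_t\psi_t'+|\psi_t'|\eta+\frac{\bar D^2}{2(n_t-1)}
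\le-\tfrac18\psi_t^2+C\eta^2+\frac C{n_t}.
$$
Next,
$$
Z_{T_1+1}=T_1\bigl(\hat r-m(y^*)\bigr)+\sum_{t\le T_1}\bigl(m(y^*)-m(X_t)\bigr)+\sum_{t\le T_1}\bigl(m(X_t)-\tilde S_t\bigr).
$$
Each term has second moment $O(T)$, by (4.6)–(4.8) and martingale orthogonality. Hence $\mathbb E\Phi_{T_1+1}\lesssim1$. Summing the drift inequality, and then using (4.10) and Cauchy–Schwarz, gives
$$
\mathbb E\Phi_{t_*}+\sum_{t>T_1}\mathbb E\psi_t^2\lesssim\Lambda,\qquad \mathbb EZ_{t_*}^2\lesssim T\Lambda.\tag{4.11}
$$

**Finishing-stage gaps.** By (4.1) and $s_i\gtrsim\varepsilon$, a KKT plan and its path point are $C/\varepsilon$-Lipschitz functions of its sales. So Lemma 4.3 applies to $X_t$ with $\rho=C(\eta+|\psi_t|)/\varepsilon$. By (4.11), these gaps sum to $O(\varepsilon^{-2}\Lambda)$ in expectation.

**Variation.** The learning stage and the switches between rules contribute $O(\log T)$. During feedback, $X_t$ is a $C/\varepsilon$-Lipschitz function of $x_t=Z_t/n_t$ clipped to $[-\bar D,\bar D]$. We have
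$$
x_{t+1}-x_t=\frac{x_t+\hat r-\tilde S_t}{n_t-1}.
$$
This increment is $O(1/n_t)$ when $|x_t|\le\bar D$, and it points away from zero otherwise. Hence $\mathrm{TV}\lesssim\log T+\Lambda/\varepsilon\lesssim\Lambda/\varepsilon$.

**Terminal stock.** We have $\tilde C=T(\gamma-\hat r)+Z_{T+1}$, with $\gamma\ge\hat r$. If $\lambda^*(\gamma-\hat r)>0$, then $m(y^*)=\gamma$ and $\beta_+=0$. So (4.8) and (4.9) give $T\,\mathbb E[\lambda^*(\gamma-\hat r)]\lesssim\varepsilon^{-2}$.

Since $n_{t_*}\le\min\{T,3\varepsilon^{-4}\}$,
$$
\mathbb E|Z_{T+1}-Z_{t_*}|\lesssim\sqrt{n_{t_*}}+n_{t_*}/\sqrt T\lesssim\varepsilon^{-2}.
$$
Finally, for every $x$,
$$
\lambda^*x^++(a_{\max}-\lambda^*)x^-\lesssim\varepsilon^2+\bigl(\phi(x)+\eta|x|\bigr)/\varepsilon^2.
$$
On $[-\beta_-,\beta_+]$, this follows from $2|x|\le\varepsilon^2+x^2/\varepsilon^2$. Outside that interval, it follows from (4.9) and $\beta_\pm|x|\le2\phi(x)$ on the corresponding side. Take $x=x_{t_*}$, multiply by $n_{t_*}$, and apply (4.11) and Cauchy–Schwarz. The result is $O(\varepsilon^{-2}\Lambda)$.

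Combining the bounds proves
$$
0\le J_T^*-Tv(\gamma)\le J_T^{\rm SPL}-Tv(\gamma)\lesssim\varepsilon^{-2}\Lambda.\tag{4.12}
$$

### 4.5. Step 3: Bounding Regret in the Kinked Regime

The definitions give $\varepsilon\zeta T\le\Psi$ and $\sqrt Te^{-L/4}\le1+\Psi$.

Let $D^j$ and $S^j$ be the total demand and sales of $\mathcal N_j$ over the horizon. Put $g_j=a_{(j)}-a_{(j+1)}$, with $a_{(\nu+1)}=0$. Define the margin loss of a policy and a benchmark by
$$
\mathcal L^\pi=\sum_jg_j\,\mathbb E\bigl[W\wedge D^j-S^j\bigr]\ge0,\qquad
J^\circ=Tq(y^\circ)-\sum_jg_j\,\mathbb E[W\wedge D^j].
$$
Total margin earned is $\sum_jg_jS^j$, so every policy satisfies
$$
J_T^\pi-J^\circ=\mathcal L^\pi+\sum_t\mathbb E\bigl[q(Y_t)-q(y^\circ)\bigr].\tag{4.13}
$$

**Lemma 4.5.** *In the kinked regime, $J_T^*\ge J^\circ-C\varepsilon T^{3/4}$ and*
$$
Tv(\gamma)\ge J^\circ-C\varepsilon T^{3/4}-C\sqrt T\exp\bigl(-cT\min_j(\gamma-M_j)^2\bigr).
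$$

**Lemma 4.6.** *If $A$ is a sufficiently large constant, then $\mathcal L^{\rm SPL}\lesssim1+\sqrt Te^{-L/4}$.*

In epoch $k$, (4.6) and (4.7) give $\mathbb E\|X_t-y^\circ\|\lesssim2^{-k/4}+\sqrt{\delta_k}$. These bounds are summable in $k$, so the learning stage has $\mathrm{TV}\lesssim1$. Lemma 4.4 yields
$$
\mathbb E\sum_{t\le T_1}\|e_t\|\lesssim1.\tag{4.14}
$$
Each $q_i$ is increasing and $H\varepsilon$-Lipschitz, and $Y_t\le X_t+e_t$ during learning. The finishing stage has $\lceil\zeta T\rceil$ periods. The holding term in (4.13) is therefore at most
$$
C\varepsilon\Bigl(1+\zeta T+\sum_{2^k\le T}2^k\bigl(2^{-k/4}+\sqrt{\delta_k}\bigr)\Bigr)\lesssim\varepsilon\zeta T.
$$
With Lemma 4.6, this gives $J_T^{\rm SPL}\le J^\circ+C(1+\Psi)$. Lemma 4.5 completes the proof of the upper bound. $\square$

Together with (4.12), the second part of Lemma 4.5 also shows that, in both regimes,
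$$
J_T^*-Tv(\gamma)\lesssim1+\Psi(\varepsilon,T)+\sqrt T\exp\bigl(-cT\min_j(\gamma-M_j)^2\bigr).\tag{4.15}
$$

## 5. The Matching Lower Bound

Throughout this section, the policy $\pi$ may observe all past demand.

### 5.1. Separating the Learner from the Oracle

Let $V_n(x)$ be the optimal $n$-period cost under the known law, with warehouse stock $x$ and empty stores. Fix $t_0\le T/2$, put $n=T-t_0$, and define
$$
\Xi(x)=V_n(n\gamma+x)-nv(\gamma)+\lambda^*x.
$$
The next lemma shows that early Lagrangian gaps count as regret against the oracle. The correction involves only a bound on the slope of $\Xi$.

**Lemma 5.1.** *Suppose that $m(y^*)=\gamma$, $t_0\bar D\le W$, and $0<R\le n\gamma$. Let $\varsigma=\max\{\Xi(R),\Xi(-R)\}/R$. Then*
$$
J_T^\pi-J_T^*\ge\sum_{t\le t_0}\mathbb E\bigl[\Delta(Y_t)-\varsigma|m(Y_t)-\gamma|\bigr]
-C\bigl(1+\varsigma\sqrt{t_0}+\sqrt{t_0}\,e^{-cR^2/t_0}\bigr).
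$$

Replacing $Y_{i,t}$ by $Y_{i,t}\wedge\bar d_i$ does not increase $\Delta$ and preserves $m$. We make this replacement in the bounds below.

**The hard family.** Put $\alpha=a_{\min}/(2H+a_{\min})$. Fix a continuous function $\chi$ supported in $[0,\alpha\bar d_1]$, with $\int\chi=0$ and $\int u\chi(u)\,du=1$. Under $P_\theta$, the stores are independent, store 1 has density $1/\bar d_1+\theta\chi$, and the other stores are uniform. These laws are admissible for small $|\theta|$.

Above $\alpha\bar d_1$, the perturbation leaves $F_1$ unchanged and adds $\theta$ to $m_1$. So whenever $s_1(\lambda)\le1-\alpha$, the KKT plan at price $\lambda$ satisfies
$$
y_i=\bar d_i\bigl(1-s_i(\lambda)\bigr),\qquad
m(y)=\frac{\bar D}2+\theta-\sum_i\frac{\bar d_is_i(\lambda)^2}2,\qquad
s_i'(\lambda)=\frac{s_i(\lambda)^2}{h_i}\quad(\lambda<a_{\min}).\tag{5.1}
$$
The condition holds for all $\lambda\le a_{\min}/2$.

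### 5.2. Long Horizons

Suppose that $\varepsilon^4T\ge u_0$, where $u_0$ is a large constant, and put $\Lambda=\log(e\varepsilon^4T)$. Choose $\gamma$ so that $\lambda^*=a_{\min}/4$ under $P_0$. Then $\gamma\gtrsim1$.

For $\lambda\le a_{\min}/2$, we have $s_i\asymp\varepsilon$, and the sales in (5.1) decrease in $\lambda$ at a rate of order $\varepsilon^2$. Hence, for $|\theta|\le c\varepsilon^2$,
$$
0<\lambda^*<a_{\min}/2,\qquad -\frac{dy_1^*}{d\theta}\asymp\frac1\varepsilon.
$$
For these $\theta$, (2.2) and $\bar F_i(y_i^*)\lesssim\varepsilon$ give
$$
\Delta(y)\gtrsim\|y-y^*\|^2,\qquad |m(y)-\gamma|\lesssim\varepsilon\|y-y^*\|+\|y-y^*\|^2.
$$

Take $t_0=\lfloor T/\Lambda\rfloor$ and $R=\sqrt{T\Lambda}$. The hypotheses of Lemma 5.1 hold when $u_0$ is large. By (4.12) at horizon $n$ and (4.4),
$$
\Xi(\pm R)\lesssim\varepsilon^{-2}(\Lambda+R^2/n),\qquad\text{so}\qquad \varsigma\lesssim\varepsilon^{-2}\sqrt{\Lambda/T}.
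$$
The last bound is small when $u_0$ is large. Young's inequality then gives
$$
\Delta(y)-\varsigma|m(y)-\gamma|\ge c\|y-y^*\|^2-C\varsigma^2\varepsilon^2.
$$
Since $\sqrt T\le\varepsilon^{-2}e^{\Lambda/2}$, each of $t_0\varsigma^2\varepsilon^2$, $\varsigma\sqrt{t_0}$, and $\sqrt{t_0}e^{-c\Lambda^2}$ is $O(\varepsilon^{-2})$. Therefore
$$
J_T^\pi-J_T^*\ge c\sum_{t\le t_0}\mathbb E_\theta\bigl(Y_{1,t}-y_1^*(\theta)\bigr)^2-C\varepsilon^{-2}.
$$

Give $\theta$ a squared-cosine prior on $[-c\varepsilon^2,c\varepsilon^2]$. Its Fisher information is $I_0\asymp\varepsilon^{-4}$, while one demand vector carries information at most $I=\int\chi^2/\kappa$. The van Trees inequality (Gill and Levit 1995) says that any estimator of $y_1^*(\theta)$ from $t-1$ observations has Bayes squared error at least
$$
\frac{(\mathbb E\,dy_1^*/d\theta)^2}{(t-1)I+I_0}.
$$
The Bayes regret is thus at least
$$
c\varepsilon^{-2}\log(1+\varepsilon^4t_0)-C\varepsilon^{-2}\gtrsim\varepsilon^{-2}\Lambda,
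$$
provided that $u_0$ is large enough. Fix such a $u_0$.

### 5.3. Short Horizons

Suppose that $\varepsilon^4T<u_0$. In this subsection, put $L=1+\log^+(1/(\varepsilon^4T))$ and $\zeta=(L/T)^{1/4}$. Then
$$
\Psi\asymp\varepsilon\zeta T,\qquad \varepsilon\lesssim\zeta,\qquad \varepsilon T^{1/4}\asymp e^{-L/4}.\tag{5.2}
$$
Regret is nonnegative, so it suffices to prove $\mathcal R_T(h)\ge c\Psi-C$. We may assume $\Psi\ge1$, which forces $L\lesssim\log(eT)$. Since $\Psi\lesssim\sqrt T$, we may also assume that $T$ is large.

Let $\Gamma$ be a large constant, on which $c$ and $C$ below do not depend. Set
$$
z=\Gamma\zeta,\qquad \gamma=\bar D/2,\qquad t_0=\lfloor c_*T/\Gamma^4\rfloor.
$$
For large $T$, the number $z$ is small. Let $P_\pm$ be the laws with $\theta=\pm z^2$. Stock is slightly scarce under $P_+$ and slightly abundant under $P_-$.

The likelihood ratio $dP_+/dP_-$ of $t_0$ demand vectors has second moment at most $\exp(Ct_0z^4)$ under $P_-$. Fix $c_*$, independently of $\Gamma$, so that this is at most $e^{L/8}$. By Cauchy–Schwarz, any event $\mathcal E$ determined by the first $t_0$ decisions satisfies
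$$
P_-(\mathcal E)\ge e^{-L/8}P_+(\mathcal E)^2.\tag{5.3}
$$

**The scarce instance.** Let $i_0$ be a store of minimal margin. Consider any rate $r$ with $|r-\gamma|\le z^2/2$. Since $z\gtrsim\Gamma\varepsilon$, (5.1) shows that $0<\lambda^*(r)<a_{\min}$ and $\sum_is_i^2\asymp z^2$. Also $s_i\le Hs_{i_0}$ for every $i$. Hence
$$
s_{i_0}\asymp z,\qquad |d\lambda^*/dr|\lesssim\varepsilon z^{-3}.
$$
Write $y^+$ for the fluid optimizer at $\gamma$. As $h_i+a_i-\lambda^*=h_i/s_i\gtrsim\varepsilon/z$,
$$
\Delta(y)\gtrsim\frac\varepsilon z\|y-y^+\|^2,\qquad |m(y)-\gamma|\lesssim z^2+\|y-y^+\|^2.
$$

Take $R=\Gamma^{-1/2}z^2n$. The rates $\gamma\pm R/n$ are at distance at least $z^2/2$ from every $M_j$, and $\Psi(\varepsilon,n)\asymp\Psi(\varepsilon,T)$. So (4.15) and (5.2) give
$$
\Xi(\pm R)\lesssim\varepsilon\zeta T+\sqrt Te^{-c\Gamma^4L}+\varepsilon z^{-3}R^2/n\lesssim\varepsilon zT/\Gamma.
$$
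Thus $\varsigma\lesssim\Gamma^{-1/2}\varepsilon/z$. Moreover, $\sqrt{t_0}\lesssim z^2t_0$ and $R^2/t_0\gtrsim\Gamma^7L$. For large $\Gamma$, Lemma 5.1 yields
$$
(J_T^\pi-J_T^*)(P_+)\ge\frac{c\varepsilon}z\,\mathbb E_+\sum_{t\le t_0}(Y_{i_0,t}-y_{i_0}^+)^2-C\Gamma^{-1/2}\varepsilon zt_0-C.\tag{5.4}
$$

**The abundant instance.** Here $\lambda^*=0$, and the optimizer $y^-$ has stockout probabilities $O(\varepsilon)$. Lemma 4.4 with $X_t\equiv y^-$, together with Hoeffding's inequality, gives $J_T^*-Tv(\gamma)\lesssim1+\sqrt Te^{-c\Gamma^4L}$. By (2.1) and (2.2),
$$
(J_T^\pi-J_T^*)(P_-)\ge c\,\mathbb E_-\sum_{t\le t_0}(Y_{i_0,t}-y_{i_0}^-)^2-C\sqrt Te^{-c\Gamma^4L}-C.\tag{5.5}
$$

**Combining the instances.** For large $\Gamma$, we have $|y_{i_0}^+-y_{i_0}^-|\ge2c'z$, with $c'$ independent of $\Gamma$. Let
$$
\mathcal E=\Bigl\{\sum_{t\le t_0}(Y_{i_0,t}-y_{i_0}^+)^2\le c'^2z^2t_0\Bigr\}.
$$
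If $P_+(\mathcal E)\le1/2$, then for large $\Gamma$ the right side of (5.4) is at least $c\varepsilon zt_0-C\ge c\Gamma^{-3}\Psi-C$.

Otherwise, (5.3) gives $P_-(\mathcal E)\ge e^{-L/8}/4$. On $\mathcal E$, the sum in (5.5) is at least $c'^2z^2t_0$ by the Euclidean triangle inequality. For large $\Gamma$, the right side of (5.5) is then at least
$$
c\Gamma^{-2}\sqrt{LT}\,e^{-L/8}-C\ge c\Gamma^{-2}\Psi-C,
$$
where the last step uses (5.2). This completes the proof of Theorem 4.1. $\square$

## 6. Conclusion

Logarithmic regret in an OWMS system sets in at horizons of order $\varepsilon^{-4}$, and its best possible coefficient has order $\varepsilon^{-2}$. On shorter horizons, the main cost is the holding expense incurred while the manager cannot yet tell whether rationing is safe. The hard instances have supply close to mean demand, and observing lost sales does not help with them.

Our constants depend on the number of stores and on the gaps between distinct margins. The exponents rely on a density bounded below at the top of its support, and we have not treated other demand tails.

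## Appendix A. Path Geometry

### A.1. Proof of Lemma 4.2

**A property of both paths.** Let $s\ge s'$ lie on one path. Then
$$
s_i\le s_{i'}<1\quad\Longrightarrow\quad s_i-s_i'\le H(s_{i'}-s'_{i'}).\tag{A.1}
$$
This is trivial if $s_i=0$. Otherwise, $\theta_i$ and $\theta_{i'}$ increase by the same amount $u\in[0,\infty]$ from $s$ to $s'$, and $s_i-s_i'=us_i^2/(h_i+us_i)$. This expression increases with $s_i$, and $h_{i'}\le Hh_i$. Hence (A.1) holds.

**The first estimate.** The hypotheses and this estimate are symmetric in $F$ and $G$, so assume $s\ge s^\circ$. Put $\tau_i=s_i-s_i^\circ$ and $\tau=\max_i\tau_i$. At $y_i\wedge y_i^\circ$, the two distribution functions differ by at most $\xi+K\rho\le C'\rho$. Therefore
$$
\begin{aligned}
\tau_i+\kappa(y_i-y_i^\circ)&\le C'\rho&&\text{if }y_i>y_i^\circ,\\
|\bar F_i(y_i)-s_i|&\le C'\rho&&\text{if }y_i\le y_i^\circ.
\end{aligned}\tag{A.2}
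$$
In both cases $|y_i-y_i^\circ|\lesssim\tau+\rho$, so it suffices to show that $\tau\lesssim\rho$.

Suppose that $\tau>2HC'\rho$. Then $s$ is not the end of the path, so $m^G(y)=\gamma\ge m(y^\circ)$. By (A.2), $\|(y-x)^+\|\lesssim\rho$. Integrating $|F_i(u)-G_i(u)|\le\xi+K(u-x_i)^+$ gives
$$
m(y^\circ)-m(y)\le|m^G(y)-m(y)|\lesssim\xi+\rho^2.\tag{A.3}
$$

Let $i$ attain $\tau$. By (A.2), $y_i\le y_i^\circ$, $\bar F_i(y_i)\ge s_i/2$, and $\bar F_i(y_i)-s_i^\circ\ge\tau/2$. Then (4.1) gives
$$
m_i(y_i^\circ)-m_i(y_i)\ge\tau s_i/(8K).
$$
Any store $i'$ with $y_{i'}>y_{i'}^\circ$ has $s_{i'}<1$ and $H\tau_{i'}<\tau$. So (A.1) forces $s_{i'}<s_i$, and its sales exceed their target by at most $s_iC'\rho/\kappa$. The remaining stores do not exceed their targets. With (A.3), we obtain
$$
\tau s_i\lesssim\rho s_i+\xi+\rho^2.
$$
Finally, $\xi\le\rho^2+\varepsilon_0\rho$, while $s_i\ge\tau\gtrsim\rho$ and $s_i\gtrsim\varepsilon_0$. Thus $\tau\lesssim\rho$.

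**The second estimate.** The first estimate gives $\|(y-x)^+\|\lesssim\rho$ in either ordering of $s$ and $s^\circ$. The integration above then bounds $|m(y)-m^G(y)|$.

If neither path point is terminal, then $m^G(y)=\gamma=m(y^\circ)$, and we are done. Otherwise, one of them has all coordinates $O(\varepsilon_0)$. Then $\bar F_i\lesssim\varepsilon_0+\rho$ between $y_i$ and $y_i^\circ$, and so $|m(y)-m(y^\circ)|\lesssim(\varepsilon_0+\rho)\rho$. $\square$

### A.2. Proof of Lemma 4.3

Let $\lambda$ be the price of $y$. Since $q_i(y_i)\lesssim y_i^2$, (2.2) gives
$$
\Delta(y)\lesssim\rho^2+\sum_{i:\ \lambda<a_i<\lambda^*}(\lambda^*-a_i)m_i(y_i).
$$
Suppose that the sum is nonempty. Every store $i'$ with $a_{i'}\ge\lambda^*$ then has $a_{i'}-\lambda\gtrsim1$, because distinct margins are separated. Thus $s_{i'}\lesssim\varepsilon$ and $s_{i'}^\circ\lesssim\varepsilon+\rho$. The sales of such a store at $y$ and at $y^*$ differ by $O(\varepsilon\rho+\rho^2)$.

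The other stores sell nothing at $y^*$. By the hypothesis on $m(y)$, their total sales at $y$ are $O(\varepsilon\rho+\rho^2)$. Applying (4.3) to a store of maximal margin gives $\lambda^*-\lambda\lesssim\min\{1,\rho/\varepsilon\}$. The product of these two bounds is $O(\rho^2)$. $\square$

## Appendix B. Inventory Dynamics and Benchmarks

### B.1. Proof of Lemma 4.4

With an unlimited warehouse,
$$
e_{i,t+1}\le(e_{i,t}-D_{i,t})^++|X_{i,t+1}-X_{i,t}|.
$$
Taking expectations and summing gives $\sum_t\mathbb Em_i(e_{i,t})\le\bar d_i+\mathrm{TV}$. Concavity gives $m_i(e)\ge\mu_0e/\bar d_i$ on $[0,\bar d_i]$, which proves the first claim. Since $\ell$ is Lipschitz, the unlimited system costs at most $\sum_t\mathbb E\ell(X_t)+C(1+\mathrm{TV})$.

The actual system holds no more and sells no more at any store in any period. If it stops, it has sold at least $W-\bar D$. Its sales shortfall relative to the unlimited system is therefore at most $\tilde C^-+\sum_t\|e_t\|+\bar D$, and each unit costs at most $a_{\max}$. By (2.1),
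$$
\sum_t\mathbb E\ell(X_t)=Tv(\gamma)+\sum_t\mathbb E\Delta(X_t)+\lambda^*\mathbb E\tilde C.
$$
Adding these bounds proves the second claim. $\square$

### B.2. Proof of Lemma 4.5

Let $Y$ be any random threshold vector, and put $\sigma_j=\mathbb E\sum_{i\in\mathcal N_j}m_i(Y_i)$. We claim that
$$
\mathbb Eq(Y)\ge q(y^\circ)-C\varepsilon\Bigl(\sum_j|\sigma_j-\gamma\wedge M_j|\Bigr)^{1/2}.\tag{B.1}
$$

For each class, choose $\theta\in[0,\infty]$ so that the thresholds $y_i'=\bar F_i^{-1}(h_i/(h_i+\theta))$ have the same expected class sales as $Y$. If $\theta<\infty$, then $y_i'$ minimizes $q_i-\theta m_i$. If $\theta=\infty$, then $Y_i\ge\bar d_i$ almost surely in that class. In either case, the class has no more holding cost under $y'$ than under $Y$.

Within a class, $y'$ and $y^\circ$ are ordered coordinatewise, and
$$
|m_i(y_i')-m_i(y_i^\circ)|\ge\kappa(y_i'-y_i^\circ)^2/2.
$$
The sales of $\mathcal N_j$ under $y^\circ$ are $\gamma\wedge M_j$, and $q_i$ is $H\varepsilon$-Lipschitz. This proves (B.1).

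Apply (B.1) to a policy's action in a uniformly random period. Since $\mathbb E|D^j-TM_j|\lesssim\sqrt T$, the sum in (B.1) is $O(T^{-1/2}+\mathcal L^\pi/T)$. By (4.13),
$$
J_T^\pi-J^\circ\ge\mathcal L^\pi-C\varepsilon T^{3/4}-C\varepsilon\sqrt{T\mathcal L^\pi}\ge-C(\varepsilon T^{3/4}+\varepsilon^2T).
$$
In the kinked regime $\varepsilon^2T\le\varepsilon T^{3/4}$, which gives the first assertion.

For the fluid optimizer, $\sigma_j\le\gamma\wedge M_j$. The same calculation, with $T\sum_jg_j(\gamma\wedge M_j-\sigma_j)$ in place of $\mathcal L^\pi$, gives
$$
Tv(\gamma)\ge Tq(y^\circ)-T\sum_jg_j(\gamma\wedge M_j)-C\varepsilon^2T.
$$
Hoeffding's inequality bounds $T(\gamma\wedge M_j)-\mathbb E[W\wedge D^j]$ by $C\sqrt Te^{-cT(\gamma-M_j)^2}$. $\square$

### B.3. Proof of Lemma 4.6

Fix $j$. Let $D^j_{\ge t}$ be the demand of $\mathcal N_j$ from period $t$ on, and let $S^j_{<t}$ be its sales before $t$. Define
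$$
\Pi_t=S^j_{<t}+\min\Bigl\{B_t+\sum_{i\in\mathcal N_j}I_{i,t},\ D^j_{\ge t}\Bigr\}.
$$
Then $\Pi_1-\Pi_{T+1}=W\wedge D^j-S^j$. We bound the expected decrease in each stage.

**Learning stage.** Put
$$
U=\sum_{t\le T_1}\sum_{i\in\mathcal N_j}(D_{i,t}-X_{i,t})^+,\qquad
U'=\sum_{t\le T_1}\sum_{i\notin\mathcal N_j}D_{i,t}\wedge X_{i,t}.
$$
The amount $O$ shipped outside $\mathcal N_j$ in this stage is at most $U'+\sum_{t\le T_1}\|e_t\|+\bar D$. Without a stop, $\Pi_{T_1+1}\ge\min\{W-O,D^j-U\}$. With a stop, $\Pi_{T_1+1}\ge W-O-\bar D$. By (4.14),
$$
\mathbb E[\Pi_1-\Pi_{T_1+1}]\le\mathbb E\bigl(U-(D^j-W)^+\bigr)^++\mathbb E\bigl(U'-(W-D^j)^+\bigr)^++C.\tag{B.2}
$$

For the first term, put $x=(M_j-\gamma)^+$, and let $u(y)$ be the expected lost demand of $\mathcal N_j$ at $y$. A priority plan fills classes in order, whatever the model. So in epoch $k$, (4.6) gives
$$
u(y)=(M_j-m(y))^+\le x+C\eta_k.
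$$

A store's expected lost demand, as a function of $w_i$, has slope in $[\kappa\bar d_i^2/2,K\bar d_i^2/2]$. Put $c_1=\min_i\kappa\bar d_i^2/4$. If $u(y)<c_1$, every store in $\mathcal N_j$ has $w_i<1/2$, and rounding gives $u(X)\le(u(y)-2c_1\delta_k)^+$. If $u(y)\ge c_1$, rounding increases $u$ by at most $C\delta_k$. For a suitable constant $C'$, both cases satisfy
$$
u(X)\le\bigl((1+C'\delta_k)u(y)-2c_1\delta_k\bigr)^+.
$$
Consequently,
$$
u(X_t)\le\bigl((1+C'\delta_k)x-c_1\delta_k\bigr)^++(C\eta_k-c_1\delta_k)^+.\tag{B.3}
$$
By (4.7), the expected sum over periods of the last term is at most
$$
C\sum_{2^k\le T}2^{k/2}e^{-c2^k\delta_k^2}\lesssim1+\sqrt Te^{-cA^2L}.\tag{B.4}
$$

Put $\delta_*=A\sqrt{L/T}$ and $c_2=c_1/(1+C')$. For large $T$, every epoch has $\delta_k\ge\delta_*$. If $x\le c_2\delta_*$, the first term of (B.3) vanishes, and (B.4) bounds $\mathbb EU$.

Otherwise, that term is at most $(1+C'\delta_k)x-c_2\delta_*$. Its sum over periods is at most
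$$
x\bigl(T_1+CA\sqrt{LT}\bigr)-c_2\delta_*T_1\le xT-c_2\delta_*T/2
$$
for large $T$, because $T-T_1\ge\zeta T$ and $\sqrt{LT}=\zeta^2T$. Now $D^j-W=xT+(D^j-TM_j)$, and
$$
\Bigl(U-\sum_{t\le T_1}u(X_t)\Bigr)-(D^j-TM_j)
$$
is a sum of bounded martingale differences. Azuma's inequality and (B.4) bound the first term of (B.2) by $C(1+\sqrt Te^{-cA^2L})$.

For the second term of (B.2), take $x=(\gamma-M_j)^+$, and let $u(y)$ be expected sales outside $\mathcal N_j$. A priority plan has $u(y)=(m(y)-M_j)^+\le x+C\eta_k$. If $u(y)<c_1$, all outside stores have $w_i>1/2$ and are rounded down. Thus (B.3) holds again, and the same argument applies with $W-D^j$ in place of $D^j-W$.

The constants $c$ in these exponents do not depend on $A$. Fix $A$ with $cA^2\ge1/4$.

**Finishing stage.** After a stop, $\Pi_t$ falls by at most $\bar D$ in total. Before a stop, it falls by at most $2\bar D$ per period, and only in one of two cases.

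(a) Class $j+1$ is open and $C_t-\bar D<D^j_{\ge t}$. Otherwise, shipments outside $\mathcal N_j$ leave the minimum in $\Pi_t$ unchanged.

(b) The last open class is some $j'<j$, and $C_t>D^j_{\ge t+1}$. Otherwise, either $\mathcal N_j$ loses no demand, or its future demand can absorb all remaining stock.

In case (a), $C_t\ge n_t(\hat M_{j,t}+\mu_0/2)$. In case (b), $C_t<n_t(\hat M_{j',t}+\mu_0/2)$ and $M_{j'}\le M_j-\mu_0$. So either some open class $j''$ has $|\hat M_{j'',t}-M_{j''}|>\mu_0/4$, or
$$
|D^j_{\ge t}-n_tM_j|>n_t\mu_0/4-\bar D.
$$
By Hoeffding's inequality, the probabilities of the latter events have a bounded sum.

Each period in which class $j''$ is open supplies one new observation for its estimate. Since openings are decided before demand, these observations are i.i.d. Hoeffding's inequality, summed over the sample size, shows that the former event also occurs $O(1)$ times in expectation. $\square$

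### B.4. Proof of Lemma 5.1

**Properties of the oracle value.** Under a known law, the problem is a Markov decision process with observed state $(B_t,I_t)$. Seeing lost demand therefore does not change its value.

We use the classical convexity of lost-sales systems in the order quantities. On each demand path, inventories are convex in the shipment sequence, and total sales at a store equal total shipments less final inventory. The cost is thus convex in the shipments. Averaging two demand-adapted policies shows that $V_n$ is convex. It is also nonincreasing, with $V_n(0)=0$ and $V_n(x)\ge-a_{\max}x$. Hence it is $a_{\max}$-Lipschitz.

From a state $(B,I)$ with total stock $x$, the optimal cost is at least $V_n(x)$, since a manager with empty stores can ship $I$ at once. If $I_i\le\bar d_i$ for all $i$, it is also at most $V_n(x)+C$.

To see this, simulate an optimal policy from $(B,0)$, with thresholds $X_t$, and use $Y_t=I_t\vee X_t$. Shipments do not increase, and sales do not decrease. By induction, $Y_{i,t}=X_{i,t}\vee(I_i-\sum_{\tau<t}D_{i,\tau})^+$. The drainage argument of Appendix B.1 bounds the extra holding cost by $C$. Finally, $V_n(B)\le V_n(x)+a_{\max}\bar D$.

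**The comparison.** By (2.1), $\Delta\ge0$, and the stock constraint, $\Xi\ge0$. It is also convex and $a_{\max}$-Lipschitz. Therefore
$$
\Xi(0)-\varsigma|x|\le\Xi(x)\le\Xi(0)+\varsigma|x|+a_{\max}(|x|-R)^+.\tag{B.5}
$$
For the policy $\pi$, put $Z=\sum_{t\le t_0}(\gamma-\|S_t\|)$. Its remaining stock after $t_0$ periods is $n\gamma+Z$. By (2.1),
$$
J_T^\pi\ge Tv(\gamma)+\sum_{t\le t_0}\mathbb E\Delta(Y_t)+\mathbb E\,\Xi(Z),\qquad
\mathbb E|Z|\le\sum_{t\le t_0}\mathbb E|m(Y_t)-\gamma|+\bar D\sqrt{t_0}.
$$

The oracle can play $y^*$ for $t_0$ periods and then continue optimally. Its surplus $Z^*$ is a sum of $t_0$ bounded i.i.d. centered variables, and
$$
J_T^*\le Tv(\gamma)+\mathbb E\,\Xi(Z^*)+C.
$$
Subtract the two bounds and apply (B.5). The terms $\Xi(0)$ cancel, and Hoeffding's inequality controls $Z^*$. $\square$
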